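\documentclass{scrartcl}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator\diag{diag}
\DeclareMathOperator\tr{tr}
\DeclareMathOperator\End{End}
\DeclareMathOperator\Hom{Hom}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\m}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\col}[1]{#1^{\mathrm{col}}}

\title{Stable duality of matrix pencils, with sharp bounds for orthogonal linearizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Poloni proved that a regular matrix pencil is strongly equivalent to its dual, and deduced that a regular matrix polynomial can be linearized by one QR factorization. We give quantitative versions of both results.

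First, they are stable. Given any pencil $L$ in one variable, every pencil within Frobenius distance $\eps<D^{-1/2}$ of its $D$th orthogonal dual is an exact $D$th dual of a pencil within $\sqrt D\,\eps\norm{L}$ of $L$. The constant is optimal. For univariate matrix polynomials of degree $d$ in the Bombieri--Weyl norm, the worst-case backward error amplification of the weighted QR linearization has order $\sqrt{d\log d}$.

Second, orthogonal duality improves this linearization. Its eigenvalue condition numbers exceed those of the polynomial by at most the optimal factor $\sqrt d$, and further duals never increase them. For a regular polynomial with $N$ eigenvalues, the dual of level $D$ has a Schur form whose off-diagonal part has Frobenius norm at most $\sqrt{N(N-1)/(2D)}$, whatever the coefficients. This is sharp for $D\ge N$. The conditioning bound extends unchanged to $k$ variables, and the Schur form bound extends with a factor $\sqrt k$, from an explicit level on.
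\end{abstract}

\section{Introduction}
Polynomial eigenvalue problems are usually solved by replacing the matrix polynomial $A$ with a \emph{strong linearization}, a pencil that carries the same finite and infinite elementary divisors \cite{GLR}. An eigensolver then returns the exact eigenvalues of a slightly different pencil. So one needs to know which polynomials are linearized by the \emph{neighbours} of a linearization. The following work is closest to ours.
\begin{description}
\item[Dual pencils] \cite{Pol,NP} Poloni's duality theorem concerns square pencils $\mu L_0-\lambda L_1$ and $\mu M_0-\lambda M_1$ of equal size. If the first is regular, $M_1L_0=M_0L_1$, and $\m{M_0&M_1}$ has full row rank, then they differ by constant nonsingular factors (\emph{strong equivalence}). It follows that the left kernel of the stacked coefficients of a regular $A$ yields a strong linearization. For an orthonormal kernel basis, \cite{Pol} bounds the condition number of a simple eigenvalue, with a factor linear in the degree $d$; the errors made in computing the basis are assessed by experiment. Noferini and Poloni \cite{NP} determine the Kronecker form of the dual of an arbitrary pencil, and trace the notion back to Kublanovskaya.
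\item[Backward errors] \cite{VDD,DLPV} Small perturbations of companion and block Kronecker pencils linearize nearby polynomials. The bounds of \cite{DLPV}, in the unweighted norm of the coefficients, grow at least linearly with $d$. Errors in single eigenpairs relative to each coefficient, which we do not consider, are treated in \cite{Per}.
\item[Several variables] \cite{TMV,VDM} Null spaces of (block) Macaulay matrices give multiplication matrices for polynomial systems and rectangular multiparameter eigenvalue problems. The eigenproblem of one such matrix can be worse conditioned than the system by a factor exponential in the number of variables \cite{GT}.
\item[Graded Hilbert modules] \cite{GW,BD,DFT} Multiplication operators on a fixed graded quotient module become asymptotically normal in high degree. This is the subject of the Arveson--Douglas conjecture; see \cite{GW} for low dimension and the preprints \cite{BD,DFT} for the general case. The same spaces define a monotone hierarchy for Hermitian optimization on varieties \cite{DJL}.
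\end{description}

We strengthen the theorems of \cite{Pol} in two directions. The first is stability, in one variable. The duality relation need only hold approximately, the pencil may be singular or rectangular, and the construction may be repeated $D$ times. The price is a backward error factor $\sqrt D$, which is optimal and does not depend on the size of the pencil or on its distance from singularity (Theorem~\ref{thm:dual}). For the QR linearization with binomial weights we obtain a relative backward error factor of order $\sqrt{d\log d}$, sharp up to a factor $2$. The unweighted linearization of \cite{Pol} is covered too, with a factor linear in $d$ (Corollary~\ref{cor:unweighted}). Bounds in the weighted and unweighted norms do not imply one another.

The second direction is that an orthogonal dual is better than an arbitrary equivalent pencil. Along the sequence of duals the pseudospectra shrink, and for a regular problem the pencils approach diagonal form at a rate independent of the coefficients, the eigenvalue gaps and the Jordan structure. These statements hold in any number of variables (Theorem~\ref{thm:main}). In particular, in suitable bases the \emph{joint} eigenproblem of the multiplication matrices loses only a factor $\sqrt d$ in conditioning, however many variables there are.

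\section{Basics}
We use homogeneous variables $z=(z_0,\dots,z_k)$, so the univariate case is $k=1$. Throughout, $A(z)=\sum_{\abs\alpha=d}A_\alpha z^\alpha$ is an $m\times n$ matrix of forms of degree $d\ge1$; it is a \emph{pencil} if $d=1$. Let $S_D$ be the space of complex forms of degree $D$, and $\HH_D=S_D^m$. We give $S_D$ the \emph{Bombieri--Weyl} inner product, in which the monomials $\binom D\alpha^{1/2}z^\alpha$ are orthonormal. It is invariant under unitary changes of variables. The map $\C^n\to\HH_d$, $v\mapsto Av$, has the matrix $\col A$ formed by stacking the blocks $\binom d\alpha^{-1/2}A_\alpha$. We write $\norm A$ and $\norm A_F$ for the spectral and Frobenius norms of $\col A$. For pencils, all weights equal $1$.

We also write $z_i$ for the multiplication map $\HH_{D-1}\to\HH_D$. Its adjoint is $z_i^*=D^{-1}\partial_i$, and Euler's identity gives
\begin{equation}\label{euler}
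\sum_i z_iz_i^*=I\ \text{ on }\HH_D,\qquad \sum_i z_i^*z_i=\Bigl(1+\frac kD\Bigr)I\ \text{ on }\HH_{D-1}.
\end{equation}

Points of projective space are represented by unit vectors, and $e_0,\dots,e_k$ are the coordinate points. Put $\sigma(M)=\min_{\norm u=1}\norm{M^*u}$, with $\sigma(M)=1$ if $M$ has no rows. A point $x$ is an \emph{eigenvalue} of $A$ if $\sigma(A(x))=0$. In general, $\sigma(A(x))$ is the least $\norm{\Delta A}$ for which $x$ is an eigenvalue of $A+\Delta A$: take $x=e_0$, so that $A(x)$ is a block of $\col A$. We call $A$ \emph{regular} if $n=m+k-1$ and there are finitely many eigenvalues. For $k=1$ this is the usual notion, and for $m=1$ it describes a zero-dimensional system of $k$ equations.

A pencil $L$ is a \emph{projective linearization} of $A$ if, for every nonzero linear form $\ell$, the matrices $L(x)$ and $A(x)$ have isomorphic cokernels over $\C[x]/(\ell(x)-1)$. Their left kernels then have the same dimension at each point. For $k=1$, by the Smith form, the condition says that $L$ and $A$ have the same finite and infinite elementary divisors and the same left nullity. If moreover $A$ is regular and $L$ is square, it says that $L$ is a strong linearization.

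\begin{lemma}[Kernel perturbation lemma]\label{lem:kernel}
Let the rows of $X$ be an orthonormal basis of the left kernel of a matrix $C$, and let $\norm{\tilde X-X}_F\le\eps<1$. Then the rows of $\tilde X$ are a basis of the left kernel of a matrix $\tilde C$ with $\norm{\tilde C-C}_F\le\eps\norm C$.
\end{lemma}
\begin{proof}
Since $\tilde X$ has full row rank, the orthogonal projectors $P$ and $\tilde P$ onto $\ker X$ and $\ker\tilde X$ have equal trace. Hence
\[
\norm{(I-\tilde P)P}_F^2=\tr P-\tr(P\tilde P)=\norm{(I-P)\tilde P}_F^2=\norm{(X-\tilde X)\tilde P}_F^2\le\eps^2<1.
\]
So $\tilde P$ maps $\ker X$, which is the range of $C$, bijectively onto $\ker\tilde X$. Take $\tilde C=\tilde PC$; then $C-\tilde C=(I-\tilde P)PC$.
\end{proof}

\section{Polynomial rings and multiplication operators}
Let $(A)_D=\{Ag:g\in S_{D-d}^n\}$, which is zero for $D<d$, and let $Q_D=\HH_D/(A)_D$. Multiplication by $z_i$ induces a map $X_i=X_i^{(D)}:Q_{D-1}\to Q_D$. For $D\ge d$, the pencil of \emph{level} $D$ is the block row
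\[
W_D(x)=\m{x_iX_j-x_jX_i}_{0\le i<j\le k}.
\]
For $k=1$ it is $x_0X_1-x_1X_0$, and if also $D=d$ it is the pencil of \cite{Pol}, up to the choice of bases.

Unless we say otherwise, we identify $Q_D$ with $E_D=(A)_D^\perp$ and use orthonormal bases. As $z_i(A)_{D-1}\subseteq(A)_D$, we have $z_i^*E_D\subseteq E_{D-1}$, and $X_i^*$ is the restriction of $z_i^*$ to $E_D$. From \eqref{euler},
\begin{equation}\label{rowcol}
\sum_iX_iX_i^*=I,\qquad \sum_iX_i^*X_i\le\Bigl(1+\frac kD\Bigr)I.
\end{equation}
Define positive constants $b_d$ and $c_d$ by
\[
b_d^2=d\sum_{l=1}^d\frac{2l+1}{l(l+1)}\le d\bigl(1+2\log(d+1)\bigr),\qquad c_d^2=\frac{d(d+1)}2.
\]
For regular $A$, put $N=\binom nkd^k$, and let $D_0=d$ if $k=1$ and $D_0=dn-k+1$ if $k\ge2$.

\begin{theorem}\label{thm:main}
Let $A$ be any $m\times n$ matrix of forms of degree $d$, and let $D\ge d$.
\begin{enumerate}
\item\label{p:lin} In any bases of $Q_{D-1}$ and $Q_D$, the pencil $W_D$ is a projective linearization of $A$.
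\item\label{p:stab} Let $k=1$, and let $\tilde W$ be a pencil with $\eta=\sqrt{D/d}\,\norm{\tilde W-W_D}_F<1/(2b_d)$. Then $\tilde W$ is a projective linearization of a polynomial $\tilde A$ with $\col{\tilde A}=(I+Y)\col A$, where
\[
\norm Y\le\frac{b_d\eta}{1-b_d\eta},\qquad \norm Y_F\le\frac{c_d\eta}{1-b_d\eta}.
\]
\item\label{p:cond} If $A\neq0$, then at every point $x$
\[
\frac{\sigma(A(x))}{\sqrt d\,\norm A}\le\sigma(W_D(x))\le\sigma(W_{D+1}(x)).
\]
\item\label{p:diag} Let $A$ be regular and $D\ge D_0$. Then the $X_i$ are $N\times N$, and there are unitary $U,Z$ such that all the $U^*X_iZ$ are upper triangular. The $N$ tuples of corresponding diagonal entries represent the eigenvalues of $A$. The block row $O=\m{O_0&\cdots&O_k}$ of the strictly upper triangular parts satisfies
\[
\norm O_F\le\sqrt{\frac{kN(N-1)}{2D}},\qquad \norm O\le\lceil\log_2N\rceil\sqrt{\frac{kN}D}.
\]
\end{enumerate}
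\end{theorem}
Part~\ref{p:lin} is an explicit form of a standard fact: a graded module and its truncations define the same sheaf. The new content lies in the other three parts, which are proved in Sections~\ref{sec:stab}--\ref{sec:diag}. Section~\ref{sec:ex} examines the sharpness of the constants.

\begin{proof}[Proof of Part~\ref{p:lin}]
The span of the forms $x_iz_j-x_jz_i$ is unchanged when the same invertible linear substitution is applied to $x$ and $z$. So we may take $\ell=x_0$ and work over $R=\C[x_1,\dots,x_k]$, with $x_0=1$. Let $K\subseteq R\otimes\HH_D$ be the submodule generated by the elements $(x_iz_j-x_jz_i)f$, $f\in\HH_{D-1}$. The cokernel of $W_D$ is the quotient of $R\otimes\HH_D$ by $K+R\otimes(A)_D$.

The substitution $z=x$ maps $R\otimes\HH_D$ onto $R^m$ and annihilates $K$. Modulo $K$ each factor $z_j$ can be replaced by $x_jz_0$, so every $g$ is congruent to $z_0^Dg(x)$. Hence the kernel of the substitution is exactly $K$. The image of $R\otimes(A)_D$ is $A(x)R^n$, because $(A)_D$ contains $z_0^{D-d}Av$ for all $v\in\C^n$. The cokernel is therefore $R^m/A(x)R^n$.
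\end{proof}

\section{Dual linearizations}
Let $L$ be a pencil, and let the rows of $\m{X_0&\cdots&X_k}$ be a basis of the left kernel of $\col L$. We call $\m{x_iX_j-x_jX_i}_{i<j}$ a \emph{left dual} of $L$, and an \emph{orthogonal} one if the basis is orthonormal. For a regular pencil with $k=1$ this is the definition of \cite{Pol}. A left dual is the level $1$ pencil of $L$ in some basis, so by Part~\ref{p:lin} it is a projective linearization of $L$.

\begin{lemma}\label{lem:next}
For $D\ge d$, the pencil $W_{D+1}$ is an orthogonal left dual of $W_D$.
\end{lemma}
\begin{proof}
The block row of the $X_i^{(D+1)}$ has orthonormal rows by \eqref{rowcol}, so we must show that its kernel is the range of $\col{W_D}$. This range consists of the classes of the tuples $f_i=\sum_jz_jg_{ij}$ with $g_{ij}=-g_{ji}\in\HH_{D-1}$, and these satisfy $\sum_iz_if_i=0$.

Conversely, let $f_i\in\HH_D$ and $\sum_iz_if_i\in(A)_{D+1}$. Since $(A)_{D+1}=\sum_iz_i(A)_D$, we can change the $f_i$ within their classes so that $\sum_iz_if_i=0$. Differentiation gives $\sum_jz_j\partial_if_j=-f_i$. Together with Euler's identity, this shows that $g_{ij}=(\partial_jf_i-\partial_if_j)/(D+1)$ satisfies $f_i=\sum_jz_jg_{ij}$.
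\end{proof}

In particular, for a pencil, $W_D$ is the result of $D$ successive orthogonal left duals.

\begin{theorem}[Stable duality]\label{thm:dual}
Let $k=1$, let $L$ be any $m\times n$ pencil, and let $W_D$ be its $D$th orthogonal left dual. Every pencil $M$ with $\norm{M-W_D}_F\le\eps<D^{-1/2}$ is a $D$th left dual of a pencil $\tilde L$ with
\[
\norm{\tilde L-L}_F\le\sqrt D\,\eps\,\norm L.
\]
Thus $M$ is a projective linearization of $\tilde L$. If $L$ is regular and so is one of $M$ and $\tilde L$, then $M$ and $\tilde L$ are strongly equivalent.
\end{theorem}
\begin{proof}
For $k=1$, the stacked matrix of a pencil $x_0X_1-x_1X_0$ has the same Frobenius norm as $\m{X_0&X_1}$. By \eqref{rowcol}, $\norm{W_j}\le\sqrt{(j+1)/j}$. Lemmas~\ref{lem:kernel} and~\ref{lem:next} therefore give the following step.
\begin{itemize}
\item[($*$)] A pencil within Frobenius distance $\delta<1$ of $W_{j+1}$ is a left dual of a pencil within $\delta\sqrt{(j+1)/j}$ of $W_j$.
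\end{itemize}
Apply ($*$) for $j=D-1,\dots,1$. The product telescopes, so the distance at level $j$ is at most $\eps\sqrt{D/j}<1$. One more application of Lemma~\ref{lem:kernel}, with $C=\col L$, produces $\tilde L$.

If $L$ is regular, then $\dim Q_j=m$ for all $j\ge0$, so $M$ and $\tilde L$ are both $m\times m$. They have the same left nullity and elementary divisors, and the last claim follows from the Weierstrass form.
\end{proof}
Every left dual is an orthogonal one times a nonsingular matrix on the left, so the duality theorem of \cite{Pol} is the case $D=1$, $\eps=0$.

\section{Constructing duals}
When $\col A$ has full column rank, $W_d$ is read off from the trailing columns of the unitary factor in its QR factorization, as in \cite{Pol}. Each further level takes one more factorization, of size $2N\times N$ if $k=1$ and $A$ is regular. Householder QR returns a matrix close to the exact unitary factor of a nearby input \cite[Chapter~19]{Hig}. Provided the computed triangular factors are nonsingular, Part~\ref{p:stab} thus accounts for the rounding errors in forming $W_d$, and the next result accounts for errors made in every step of the iteration.

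\begin{corollary}
Let $k=1$, and let $V_1$ be an orthogonal left dual of a pencil $L$. For $1\le j<D$, let $V_{j+1}$ be an orthogonal left dual of $V_j+\Delta_j$. Suppose that $\norm{\Delta_j}_F\le\delta\le1/(3D^2)$ for $1\le j\le D$. Then $V_D+\Delta_D$ is a $D$th left dual of a pencil $\tilde L$ with $\norm{\tilde L-L}_F\le2D^{3/2}\delta\norm L$.
\end{corollary}
\begin{proof}
Let $C$, with blocks $C_0,C_1$, be the stacked matrix of $V_j+\Delta_j$, and let $X=\m{X_0&X_1}$ define $V_{j+1}$. Empty matrices satisfy the bounds below trivially. Otherwise $X^*X\le I-CC^*/\norm C^2$, and $C_0C_0^*+C_1C_1^*\ge(1-\delta)^2I$. Adding the two diagonal blocks of the first inequality gives
\[
\norm{V_{j+1}}^2\le2-\frac{(1-\delta)^2}{(\norm{V_j}+\delta)^2}.
\]
If $\norm{V_j}^2\le h$ with $h\ge1$, the right-hand side is at most $2-1/h+4\delta$. Starting from $\norm{V_1}^2\le2$, induction gives $\norm{V_j}^2\le1+1/j+4(j-1)\delta$. Hence $\norm{V_j+\Delta_j}\le g_j$, where $g_j=\sqrt{1+1/j}\,\exp(2j\delta)$.

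Now descend with Lemma~\ref{lem:kernel}, as in Theorem~\ref{thm:dual}. The distances from the $V_j$ satisfy $\eps_D\le\delta$ and $\eps_j\le\delta+g_j\eps_{j+1}$. All of them are at most
\[
\delta\sum_{j=1}^Dg_1\cdots g_{j-1}\le\exp(D^2\delta)\,\delta\sum_{j=1}^D\sqrt j\le2D^{3/2}\delta<1,
\]
so the lemma applies at each step, including the last one with $C=\col L$.
\end{proof}

\section{Backward stability}\label{sec:stab}
In this section $k=1$. Following the strategy of \cite{VDD,DLPV}, we restore a perturbed Kronecker block by an equivalence close to the identity. Here the block is the pair of multiplication maps $z_0,z_1$, and unitary invariance lets us diagonalize the relevant equation exactly. Define
\[
\Phi:\End(\HH_d)\to\Hom(\HH_{d-1},\HH_{d+1}),\qquad \Phi(Y)=z_0Yz_1-z_1Yz_0,
\]
and let $\Phi^+$ be its pseudoinverse for the Frobenius inner products.

\begin{lemma}\label{lem:phi}
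The map $\Phi$ is onto, $\norm{\Phi^+(B)}_F\le c_d\norm B_F$, and $\norm{\Phi^+(B)}\le b_d\norm B_F$.
\end{lemma}
\begin{proof}
First let $m=1$. The operators $\theta_{ij}=z_i\partial_j$ on $S_d$ satisfy $\theta_{00}+\theta_{11}=dI$ and $\sum_{i,j}\theta_{ij}\theta_{ji}=d(d+1)I$. Since $d(d+1)\Phi^*(B)=\partial_0B\partial_1-\partial_1B\partial_0$, we get
\begin{align*}
d(d+1)\Phi^*\Phi(Y)&=(\theta_{00}+I)Y\theta_{11}+(\theta_{11}+I)Y\theta_{00}-\theta_{10}Y\theta_{01}-\theta_{01}Y\theta_{10}\\
&=d(d+1)Y-\sum_{i,j}\theta_{ij}Y\theta_{ji}=\frac12\sum_{i,j}[\theta_{ij},[\theta_{ji},Y]].
\end{align*}
This is the Casimir operator of $SU(2)$ acting on $\End(S_d)$ by conjugation. By the Clebsch--Gordan formula \cite[Lecture~11]{FH}, that space is the orthogonal sum of irreducible components of dimensions $2l+1$, $l=0,\dots,d$, on which the Casimir operator equals $l(l+1)$. So on the $l$th component $\Phi$ has the singular value
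\[
s_l=\sqrt{\frac{l(l+1)}{d(d+1)}}.
\]
The rank of $\Phi$ is $(d+1)^2-1=d(d+2)$, which is the dimension of its codomain.

For general $m$, the map $\Phi$ acts on the first factor of $\End(S_d)\otimes\C^{m\times m}$, so it is still onto. Let $(T_{lr})_r$ be an orthonormal basis of the $l$th component. Then
\[
Y=\Phi^+(B)=\sum_{l\ge1}\sum_rT_{lr}\otimes Y_{lr},\qquad \norm B_F^2=\sum_{l\ge1}\sum_rs_l^2\norm{Y_{lr}}_F^2,
\]
and the Frobenius bound follows from $s_l\ge s_1=1/c_d$.

The matrix $\sum_rT_{lr}T_{lr}^*$ does not depend on the basis, so it commutes with $SU(2)$. By Schur's lemma and a comparison of traces, it equals $\frac{2l+1}{d+1}I$. Now $Y$ is the product of the block row of the $s_l^{-1}T_{lr}\otimes I$ and the block column of the $I\otimes s_lY_{lr}$. Therefore
\[
\norm Y^2\le\sum_{l=1}^d\frac{2l+1}{(d+1)s_l^2}\,\norm B_F^2=b_d^2\norm B_F^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Part~\ref{p:stab}]
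Note that $\eta<1$. Step ($*$) holds for the pencils of $A$ at every level $j\ge d$. So $\tilde W$ arises by $D-d$ left duals from a pencil within $\eta$ of $W_d$, and it suffices to treat $D=d$.

Let $P$ be the orthogonal projector of $\HH_d$ onto $E_d$. We have $E_{d-1}=\HH_{d-1}$ and $X_i=Pz_i$. The perturbed matrices are $\tilde X_i=P(z_i+\Delta_i)$, where $\Delta_i:\HH_{d-1}\to E_d$ and $\norm{\Delta_0}_F^2+\norm{\Delta_1}_F^2\le\eta^2$. We look for $G=I+Y$ such that
\begin{equation}\label{restore}
z_0G(z_1+\Delta_1)=z_1G(z_0+\Delta_0).
\end{equation}
This holds if $Y$ is a fixed point of the affine map
\[
Y\mapsto\Phi^+\bigl(z_1(I+Y)\Delta_0-z_0(I+Y)\Delta_1\bigr).
\]
The block row $\m{z_0&z_1}$ has norm $1$, so $\norm{z_1H\Delta_0-z_0H\Delta_1}_F\le\eta\norm H$ for every $H$. By Lemma~\ref{lem:phi}, the map is a contraction in the spectral norm, with ratio at most $b_d\eta<1/2$. Its fixed point satisfies $\norm Y\le b_d\eta(1+\norm Y)$ and $\norm Y_F\le c_d\eta(1+\norm Y)$. This gives the stated bounds. In particular $\norm Y<1$, so $G$ is invertible.

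Since $z_0$ and $z_1$ are coprime, \eqref{restore} implies that $G(z_i+\Delta_i)=z_iF$, $i=0,1$, for a linear map $F$ on $\HH_{d-1}$. If $Ff=0$, then
\[
\norm f^2\le\sum_i\norm{z_if}^2=\sum_i\norm{\Delta_if}^2\le\eta^2\norm f^2,
\]
so $f=0$. Thus $F$ is invertible and $\tilde X_i=PG^{-1}z_iF$. The map $PG^{-1}$ is onto $E_d$, and its kernel is $G(A)_d=(\tilde A)_d$. Hence the $\tilde X_i$ represent the multiplication operators of $\tilde A$ in suitable bases, and Part~\ref{p:lin} applies.
\end{proof}

The error is multiplicative, so each column of $A$ changes by at most $\norm Y$ relative to its own norm.

The conditioning estimate of \cite{Pol} contains the factor $\beta=\sqrt2\,T(d)$, where $T(d)\le d$ is the spectral norm of the $d\times d$ triangular matrix of ones. The same factor controls finite perturbations and all elementary divisors at once.

\begin{corollary}\label{cor:unweighted}
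Let $k=1$, and form $\col A$ and $W_d$ as in \cite{Pol}, with the unweighted monomials as an orthonormal basis. If $\eps=\norm{\tilde W-W_d}_F<1/(2\beta)$, then $\tilde W$ is a projective linearization of a polynomial $\tilde A$ with $\col{\tilde A}=(I+Y)\col A$ and $\norm Y_F\le\beta\eps/(1-\beta\eps)$.
\end{corollary}
\begin{proof}
In the monomial basis, $\Phi(Y)=B$ reads $Y_{r,s+1}-Y_{r-1,s}=B_{rs}$ for $0\le r\le d+1$ and $0\le s<d$, where blocks with an index outside $\{0,\dots,d\}$ are zero. Each block diagonal of $Y$ has its own set of at most $d$ equations. After setting $Y_{00}=0$, each set is solved by partial sums. This gives a linear right inverse of $\Phi$ with norm at most $T(d)$ for the Frobenius norms. The row $\m{z_0&z_1}$ now has norm $\sqrt2$. The preceding proof applies, with a contraction of ratio $\beta\eps$ in the Frobenius norm.
\end{proof}

\section{Conditioning}
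We return to arbitrary $k$. For a point $x$, put $R_x=\sum_ix_iz_i^*$. Lagrange's identity and \eqref{rowcol} give, for $u\in E_D$,
\begin{equation}\label{lagrange}
\norm{W_D(x)^*u}^2=\norm u^2-\norm{R_xu}^2=\min_v\sum_i\norm{u^*X_i-x_iv^*}^2.
\end{equation}
So $\norm{W_D(x)}\le1$. Moreover, $\sigma(W_D(x))$ is the norm of the smallest perturbation of $\m{X_0&\cdots&X_k}$ that makes $x$ a joint eigenvalue, in the sense that $u^*X_i=x_iv^*$ for all $i$, with $u\ne0$. The monotonicity below rests on the same nesting of spaces as in \cite[Corollary~1.5]{DJL}.

\begin{proof}[Proof of Theorem~\ref{thm:main}, Part~\ref{p:cond}]
Let $\rho_D$ be the norm of $R_x$ on $E_D$, so that $\sigma(W_D(x))^2=1-\rho_D^2$. For $u\in E_{D+1}$, we have $z_i^*u\in E_D$ and
\[
\norm{R_xu}^2=\sum_i\norm{z_i^*R_xu}^2=\sum_i\norm{R_xz_i^*u}^2\le\rho_D^2\sum_i\norm{z_i^*u}^2=\rho_D^2\norm u^2.
\]
This proves the second inequality, and reduces the first to $D=d$.

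By \eqref{lagrange} and unitary invariance, we may take $x=e_0$. Since $\sigma(A(x))\le\norm A$, we may assume $E_d\neq0$. Let $u\in E_d$ be a unit vector, with coefficients $u_\alpha\in\C^m$ in the orthonormal monomial basis. Let $w=yz_0^d$ be its term in $z_0^d$, and put $c=\norm y$ and $s=\sqrt{1-c^2}$. Then
\[
\norm{W_d(x)^*u}^2=\sum_\alpha\frac{d-\alpha_0}d\norm{u_\alpha}^2\ge\frac{s^2}d.
\]
On the other hand, $(\col A)^*u=0$ and $\norm{w-c^2u}=cs$, so
\[
c\,\sigma(A(x))\le\norm{A(x)^*y}=\norm{(\col A)^*(w-c^2u)}\le cs\norm A.
\]
Hence $\sigma(A(x))\le s\norm A$; this also holds if $c=0$, since then $s=1$. Combine the two estimates and minimize over $u$.
\end{proof}

Let $\chi$ denote the chordal distance. Since $\sigma$ is a backward error, the absolute condition number of an isolated eigenvalue $\zeta$ is $\kappa(A,\zeta)=\limsup_{x\to\zeta}\chi(x,\zeta)/\sigma(A(x))$. Part~\ref{p:cond} gives
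\[
\kappa(W_{D+1},\zeta)\le\kappa(W_D,\zeta)\le\sqrt d\,\norm A\,\kappa(A,\zeta)\qquad(D\ge d),
\]
with no dependence on $k$, $m$, $n$ or $D$. This is consistent with \cite{GT}, where the multiplication matrices are examined one at a time. In our bases, the exponential loss found there can only enter when the joint problem is reduced to a single square pencil. We do not claim a stable solver for the joint problem.

\section{Diagonal form and eigenvectors}\label{sec:diag}
The next lemma collects known algebraic facts; compare \cite{TMV} for $m=1$.

\begin{lemma}\label{lem:square}
Let $A$ be regular and $D\ge D_0$. Let $\ell=\sum_i\ell_iz_i$ vanish at no eigenvalue, and put $X_\ell=\sum_i\ell_iX_i$. Then $X_\ell$ is an invertible $N\times N$ matrix. The matrices $T_i=X_\ell^{-1}X_i$ commute, and their joint eigenvalues represent the eigenvalues of $A$.
\end{lemma}
\begin{proof}
The ideal of maximal minors of $A$ has the largest possible codimension, $n-m+1=k$. Under this hypothesis the Buchsbaum--Rim complex is a free resolution of $Q=\bigoplus_jQ_j$ of length $k$ \cite[Theorem~A2.10]{Eis}. Its generators have degree at most $d$ if $k=1$, and at most $dn$ otherwise. The dimension of $S_{j-a}$ is a polynomial in $j$ for $j\ge a-k$, so $\dim Q_j$ equals the Hilbert polynomial of $Q$ for $j\ge D_0-1$. That polynomial is a constant, the number of eigenvalues with multiplicity, which is $\binom nkd^k$ by the Porteous formula \cite[Section~14.4]{Ful}.

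By the Auslander--Buchsbaum formula, $Q$ has positive depth. Its associated primes are therefore ideals of eigenvalues, and multiplication by $\ell$ is injective on $Q$. So $X_\ell$ is invertible. For $f\in Q_{D-1}$ we have $z_if=\ell T_if$, hence $\ell^2T_iT_jf=z_iz_jf=\ell^2T_jT_if$, and the $T_i$ commute. The last assertion follows from \eqref{lagrange} and Part~\ref{p:lin}.
\end{proof}

The identity $X_i^{(D+1)}X_\ell^{(D)}=X_\ell^{(D+1)}X_i^{(D)}$ now shows that, for regular $A$, all the pencils $W_D$ with $D\ge D_0$ are strongly equivalent, in any number of variables.

To finish the proof we compare rows and columns of a triangular matrix. This device goes back to Henrici \cite{Hen}, and related trace estimates for quotient modules appear in \cite{GW}.

\begin{proof}[Proof of Theorem~\ref{thm:main}, Part~\ref{p:diag}]
Choose a unitary $Z$ such that all the $Z^*T_iZ$ are upper triangular, and a QR factorization $X_\ell Z=UR$. Then $U^*X_iZ=R\,Z^*T_iZ$ is upper triangular. Its diagonal tuples are nonzero multiples of the joint eigenvalues of the $T_i$.

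Put $t_{rs}=\sum_i\abs{(U^*X_iZ)_{rs}}^2$. By \eqref{rowcol}, the array $(t_{rs})$ has row sums $1$ and column sums at most $1+k/D$. All nonzero entries of its last $N-j$ rows lie in its last $N-j$ columns. Subtracting the sum of those rows from the sum of those columns, we obtain
\begin{equation}\label{corner}
\sum_{r\le j<s}t_{rs}\le\frac{k(N-j)}D\qquad(1\le j<N).
\end{equation}
Each position above the diagonal occurs for at least one $j$, so summing over $j$ gives the Frobenius bound.

For the spectral bound, halve the index interval recursively, through $\lceil\log_2N\rceil$ generations. To each interval attach the block of $O$ with rows in its first half and columns, in every $O_i$, in its second half. These blocks partition the positions above the diagonal, and each has norm at most $\sqrt{kN/D}$ by \eqref{corner}. Blocks of one generation occupy disjoint rows and disjoint columns, so their sum obeys the same bound. Add the generations.
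\end{proof}

The left eigenvectors are explicit. If $y^*A(\zeta)=0$ and $\norm y=1$, then $u_D=(\zeta^*z)^Dy$ is a unit vector representing the functional $f\mapsto y^*f(\zeta)$. So $u_D\in E_D$ and $u_D^*X_i=\zeta_iu_{D-1}^*$, and $y$ is recovered as $u_D(\zeta)$.

Suppose that a regular $A$ has $N$ distinct eigenvalues, any two of which satisfy $\abs{\zeta^*\zeta'}\le\gamma<1$. Collect the corresponding vectors $u_D$ as the columns of $U_D$. Their pairwise inner products have modulus at most $\gamma^D$, so
\[
U_D^*X_i=\diag(\zeta_i^{(1)},\dots,\zeta_i^{(N)})\,U_{D-1}^*,\qquad \norm{U_D^*U_D-I}\le(N-1)\gamma^D.
\]
In this case the diagonalizing transformations become unitary at a geometric rate.

\section{Extremal examples}\label{sec:ex}
All the examples have $k=1$. We write $p_j=\binom Dj^{1/2}z_0^{D-j}z_1^j$ for the orthonormal basis of $S_D$ at the level under consideration.

\begin{example}[The rate in Part~\ref{p:diag}]\label{ex:jordan}
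Let $J$ be the $m\times m$ lower shift matrix, $A=z_1^dI-tz_0^dJ$ with $t>0$, and $N=md$. The only eigenvalue is $e_0$, so $U^*X_1Z=O_1$. For $0\le j<N$, consider the functional sending $f\in\HH_D$ to the coefficient of $\xi^j$ in
\[
\sum_{r=1}^m(\xi^d/t)^{r-1}f_r(1,\xi).
\]
It vanishes on $(A)_D$, because for $f=Ag$ the sum is a multiple of $\xi^N$. Let $D\ge N$ and $t\to\infty$. The functionals tend to the first $N$ coefficients of $f_1$, so $E_D$ tends to the span of $p_0,\dots,p_{N-1}$ in the first component. As $z_1z_1^*p_j=(j/D)p_j$, we get
\[
\norm{X_1}_F^2\to\frac{N(N-1)}{2D},\qquad \norm{X_1}^2\to\frac{N-1}D.
\]
Thus, for $k=1$, all $m$ and $d$, and $D\ge N$, the Frobenius bound is optimal, and the spectral bound is optimal up to a factor $O(\log N)$.
\end{example}

\begin{example}[The factor $\sqrt D$ in Theorem~\ref{thm:dual}]
Take $d=1$ and $m=2$ in Example~\ref{ex:jordan}, and divide the first column by $\sqrt{1+t^2}$. This leaves $W_D$ unchanged and gives a pencil $L$ with $\norm L=1$. For every $D\ge1$, the space $E_D$ has the orthogonal basis $(p_0,0)$, $(\sqrt D\,p_1,p_0/t)$. Hence $\norm{X_1}_F=(D+t^{-2})^{-1/2}<D^{-1/2}$.

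Replace $X_1$ by zero to obtain $M$. Then $M(e_0)=0$, which forces $\tilde L(e_0)=0$, and so $\norm{\tilde L-L}_F\ge t/\sqrt{1+t^2}$. The ratio of this lower bound to $\norm{M-W_D}_F$ tends to $\sqrt D$ as $t\to\infty$.
\end{example}

\begin{example}[The constant $b_d$]
Let $A=z_0^d+z_1^d$ and $D=d$. In the basis $p_1,\dots,p_{d-1}$, $(p_0-p_d)/\sqrt2$ of $E_d$, both $X_0$ and $X_1$ are weighted permutation matrices. Their weights have moduli $1/\sqrt2$ and $\sqrt{j/d}$, $1\le j<d$. To first order, a suitable perturbation of Frobenius norm $\eps$ changes $\det X_1/\det X_0$ by the relative amount
\[
\eps\bigl(\norm{X_0^{-1}}_F^2+\norm{X_1^{-1}}_F^2\bigr)^{1/2}=\eps\Bigl(4+2d\sum_{j=1}^{d-1}\frac1j\Bigr)^{1/2}\ge b_d\eps.
\]
Since $\det\tilde W$ is a constant multiple of $\tilde A$, the ratio of the two extreme coefficients of $A$ must change by the same relative amount. If $\norm{\tilde A-A}\le\tau\norm A$, that ratio changes by at most $2\tau+O(\tau^2)$. So the leading constant $b_d$ in the bound on $\norm Y$ cannot be lowered below $b_d/2$, and the logarithm is necessary for this linearization.
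\end{example}

\begin{example}[The constant $c_d$]
Let $D=d$ and $H=\theta_{11}-\frac d2I$. This operator on $S_d$ is diagonal and traceless, and lies in the component $l=1$ of Lemma~\ref{lem:phi}. Let $A$ be the $2\times(d+1)$ polynomial with columns $(p_j,\,tHp_j)$, where $t>0$ is small. Then $\norm A=1+O(t^2)$ and
\[
X_i=(I+t^2H^2)^{-1/2}\m{-tHz_i&z_i}.
\]
The map $\m{z_0&z_1}:S_d^2\to S_{d+1}$ has orthonormal rows, and its kernel consists of the pairs $(z_1f,-z_0f)$. Hence
\[
\min_{H'\in\End(S_{d-1})}\sum_i\norm{Hz_i-z_iH'}_F^2=\norm{\Phi(H)}_F^2=\norm H_F^2/c_d^2.
\]
Replacing $Hz_i$ by $z_iH'$, for the minimizing $H'$, changes $W_d$ by at most $t\norm H_F/c_d$. The new pencil has $d+1$ rows and rank at most $d$ at every point. So a $2\times(d+1)$ polynomial $\tilde A$ that it linearizes has dependent rows at every point.

If $\norm{\tilde A-A}_F=O(t)$, the entries of the first row of $\tilde A$ span $S_d$ and have no common zero. The ratio of the second row to the first is then a regular function on the projective line, hence a constant $a=O(t)$. Consequently
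\[
\norm{\tilde A-A}_F\ge\norm{tH-aI}_F-O(t^2)\ge t\norm H_F-O(t^2).
\]
Since $\norm{\tilde A-A}_F\le\norm Y_F\norm A$, the leading constant $c_d$ is optimal for $D=d$ when rectangular polynomials are allowed.
\end{example}

\begin{example}[The factor $\sqrt d$ in Part~\ref{p:cond}]
Let $A=\sqrt d\,z_0^{d-1}z_1$, so that $\norm A=1$ and $\sigma(A(x))=\sqrt d\,\abs{x_0}^{d-1}\abs{x_1}$. Let $L$ be any linearization of $A$, of any size, scaled so that $\norm{L(x)}\le1$ at all points. A unit left null vector $u$ of $L(e_0)$ gives $\sigma(L(x))\le\abs{x_1}\norm{u^*L(e_1)}\le\abs{x_1}$. Letting $x\to e_0$, we see that no linearization with this normalization achieves a factor smaller than $\sqrt d$.
\end{example}

We have not determined whether the bounds of Part~\ref{p:stab} are of optimal order when $1<d<D$, or whether the factor $k$ and the logarithm in Part~\ref{p:diag} are necessary.

\end{document}
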